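# Quasi-Polynomial Complexity of the Generative Bootstrap for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative bootstrap sampler replaces repeated refitting by one trained map from $S$ random weights to a $p$-dimensional estimate. We study the worst-case cost of such a map. Call a generator $\varepsilon$-accurate if, with probability 0.95 under exponential weights, its excess weighted loss is at most $\varepsilon$ times the bootstrap optimism. Consider any nonnegative convex losses whose weighted minimizers exist and whose optimism is positive and finite. With no assumption of smoothness or curvature, we construct an $\varepsilon$-accurate generator that is a polynomial of degree $O(\varepsilon^{-1}\log(p/\varepsilon))$ in the weights. We also prove a matching lower bound. Put $\kappa=\varepsilon^{-1}\log p$. If $\varepsilon$ is below an absolute constant and $\kappa\le S\le\sqrt p$, the optimal number of training queries and the optimal size of a ReLU network are both $(2S/\kappa)^{\Theta(\kappa)}$. At fixed accuracy the cost is therefore quasi-polynomial in $S$ and $p$, and for small $\varepsilon$ it cannot be polynomial. For Lipschitz losses with polynomially bounded scale, one run of stochastic gradient descent attains the upper bound. The construction extends to Efron's bootstrap, random data splits and permutation tests.

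## 1 Introduction

The bootstrap (Efron, 1979) and its weighted versions (Rubin, 1981; Newton and Raftery, 1994) solve one optimization problem for each random weight vector. Shin et al. (2020) proposed to solve all of them at once. Their *Generative Bootstrap Sampler* (GBS) trains a network to minimize the weighted loss on average over the weights, with one weight for each of $S$ subgroups of the data. They showed that the unrestricted minimizer reproduces the bootstrap, and they justified the network by universal approximation.

That argument leaves the cost open. Approximating a general function of $S$ variables takes a size exponential in $S$, and the default is $S=100$. For least absolute deviation (LAD) regression, the map from weights to estimates is not even continuous. One would like to know whether a generator of reasonable size always exists, and how much work is needed to find it.

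The method has since been extended (Nie and Ročková, 2023; Shin et al., 2024). Sohn and Ročková (2026) analyze its training for three times differentiable losses with a nonsingular population Hessian. It is also an instance of *amortized optimization* (Amos, 2023). In that literature, Dong et al. (2025) apply stochastic gradient descent (SGD) to an integrated loss over a polynomial basis. They assume smoothness and strong convexity. Their explicit rates concern smooth one-parameter solution paths, and their general bound involves the approximation error of the basis. Pan et al. (2026) study warm starts from stored solutions, with memory bounds exponential in the number of problem parameters.

We obtain the following results, in which accuracy is measured by the loss that the GBS minimizes.

- **Convexity removes the exponential cost.** Every convex problem, as defined in Section 2.1, has an $\varepsilon$-accurate polynomial generator of degree $O(\varepsilon^{-1}\log(p/\varepsilon))$. The degree does not depend on $S$, on the sample size, or on any condition number. The generator is an explicit function of independent refits.

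- **A single optimization suffices for Lipschitz losses.** SGD on the GBS objective finds such a generator without refits. In the degree, a scale parameter takes the place of $p$.

- **The quasi-polynomial cost is necessary.** For small $\varepsilon$ and $\varepsilon^{-1}\log p\le S\le\sqrt p$, no training method and no ReLU architecture improves the exponent by more than a constant factor. This is already true for LAD regression with very large samples.

- **Other repetitive procedures are covered.** For convex losses, the same degree suffices for Efron's bootstrap, random data splits, discrete parametric bootstraps and permutation tests. Without convexity, exponentially many queries can be necessary.

Several tools are borrowed. Combining a positive smoothing kernel with a tiny high-degree remainder follows Pisier (1980). Low-degree approximations of convex programs occur in Hopkins et al. (2017), and polynomial decision rules in Bampou and Kuhn (2011). We use barycentric spanners (Awerbuch and Kleinberg, 2008), a sample compression argument (Littlestone and Warmuth, 1986), and the amplification of inner products by tensor powers, as in Alon (2009).

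## 2 The Cost of a Generator

### 2.1 Weighted Losses and Accuracy

Let $L_s(\theta)=\sum_{i\in I_s}l(\theta;y_i)$ be the loss of subgroup $I_s$, for $s=1,\dots,S$ and $\theta\in\mathbb R^p$ with $p\ge2$. Let $\alpha_1,\dots,\alpha_S$ be independent standard exponential variables, and put
$$L_\alpha=\sum_{s=1}^S\alpha_sL_s,\qquad \hat\theta_\alpha\in\operatorname*{argmin}_\theta L_\alpha(\theta),\qquad R_\alpha(\theta)=L_\alpha(\theta)-L_\alpha(\hat\theta_\alpha).$$
Normalizing $\alpha$ gives Dirichlet weights and leaves the minimizers unchanged. The case $S=n$ is the ungrouped bootstrap. Up to an additive constant, the GBS objective for a generator $G$ is
$$\mathbb E\,R_\alpha(G(\alpha)).\tag{1}$$

We compare a generator with one that ignores its input and returns an independent bootstrap draw. For an independent copy $\alpha''$ of $\alpha$, define
$$\Omega=\mathbb E\,R_\alpha(\hat\theta_{\alpha''})=\mathbb E\Big[\sum_sL_s(\hat\theta_\alpha)-L_\alpha(\hat\theta_\alpha)\Big].\tag{2}$$
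This is the bootstrap *optimism* of Efron (1983).

A *convex problem* consists of convex functions $L_s:\mathbb R^p\to[0,\infty)$ and a measurable choice of minimizers, with $0<\Omega<\infty$. The *success probability* of a generator is
$$\mathbb P\{R_\alpha(G(\alpha))\le\varepsilon\Omega\},$$
taken over a fresh $\alpha$ and any randomness in training. The generator is *$\varepsilon$-accurate* if this probability is at least 0.95.

We write $|\cdot|$ for the Euclidean norm and $|\alpha|_1=\sum_s\alpha_s$. If $L_s(\theta)=|\theta-y_s|^2/2$, then $R_\alpha(\theta)=|\alpha|_1|\theta-\hat\theta_\alpha|^2/2$ and $\Omega=S\operatorname{tr}\operatorname{Cov}(\hat\theta_\alpha)$. In this example, accuracy means a squared error of at most about $2\varepsilon$ times the total bootstrap variance. More generally, if each $L_s$ is $\mu$-strongly convex, success implies $|G(\alpha)-\hat\theta_\alpha|^2\le2\varepsilon\Omega/(\mu|\alpha|_1)$.

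### 2.2 Main Result

A training procedure may be randomized and adaptive. It can make two kinds of query:

- A *refit* returns a minimizer for a chosen weight vector.
- A *pass* returns the value and a subgradient of every $L_s$ at a chosen $\theta$.

The choice among minimizers or subgradients is part of the problem. After training, the generator has no access to the data.

Let $N(S,p,\varepsilon)$ be the least number of queries with which some procedure produces an $\varepsilon$-accurate generator for every convex problem. Let $W(S,p,\varepsilon)$ be the least number of hidden ReLU units with which every convex problem has an $\varepsilon$-accurate network. Depth, skip connections and real parameter values are unrestricted. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

**Theorem 2.1.** *There is an absolute constant $\varepsilon_0>0$ such that the following hold.*

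*(a) Let $0<\varepsilon\le1/2$ and $k=\lceil C\varepsilon^{-1}\log(p/\varepsilon)\rceil$. Every convex problem has an $\varepsilon$-accurate polynomial generator of degree at most $k$, and*
$$N(S,p,\varepsilon)\le(p/\varepsilon)^C\binom{S+k}{k}.$$

*(b) Put $\kappa=\varepsilon^{-1}\log p$ and $m=\min(S,\sqrt p)$. If $\varepsilon\le\varepsilon_0$ and $\kappa\le m$, then*
$$\Big(\frac{2m}{\kappa}\Big)^{c\kappa}\le N(S,p,\varepsilon),\ W(S,p,\varepsilon)\le\Big(\frac{2S}{\kappa}\Big)^{C\kappa}.$$
*Moreover, some convex problem has no $\varepsilon$-accurate polynomial generator of degree at most $c\kappa$.*

The two sides of (b) match, up to the constant in the exponent, when $S\le\sqrt p$. They also match when $\kappa^2\le m$ and $S\le p^A$ for a fixed $A$. In that case both costs are $S^{\Theta(\varepsilon^{-1}\log p)}$, with constants depending on $A$. We prove the upper bounds in this section and the lower bounds in Section 3.

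### 2.3 Averaging over Nearby Weights

Fix $t\in(0,1)$. For each $s$, take independent standard complex Gaussian variables $Z_s,Z_s'$, and set
$$\alpha_s=|Z_s|^2,\qquad \alpha_s'=\big|\sqrt{1-t}\,Z_s+\sqrt t\,Z_s'\big|^2.$$
This is the bivariate exponential law of Kibble (1941), and the pair $(\alpha,\alpha')$ is exchangeable. Write $Pf(\alpha)=\mathbb E[f(\alpha')\mid\alpha]$.

Let $\Lambda_j$ be the Laguerre polynomials. The products $\varphi_\nu(\alpha)=\prod_s\Lambda_{\nu_s}(\alpha_s)$ form an orthonormal basis of $L^2$. Exactly $\binom{S+k}{k}$ of them have degree $|\nu|=\sum_s\nu_s$ at most $k$.

**Lemma 2.2.** *We have $P\varphi_\nu=(1-t)^{|\nu|}\varphi_\nu$ and $\mathbb E\,R_\alpha(\hat\theta_{\alpha'})=t\Omega$.*

*Proof.* In one coordinate, $\mathbb E[(\alpha_s')^j\mid\alpha_s]$ is a polynomial of degree $j$ with leading coefficient $(1-t)^j$. The operator $P$ is self-adjoint, so the orthogonal polynomials are its eigenfunctions with these eigenvalues. Taking products gives the first claim.

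By exchangeability, $\mathbb E[\alpha_s\mid\alpha']=(1-t)\alpha_s'+t$. Hence
$$\mathbb E\,L_\alpha(\hat\theta_{\alpha'})=(1-t)\,\mathbb E\,L_{\alpha'}(\hat\theta_{\alpha'})+t\,\mathbb E\sum_sL_s(\hat\theta_{\alpha'}).$$
Subtract $\mathbb E L_\alpha(\hat\theta_\alpha)$, which is at most $\sum_sL_s(0)<\infty$, and use (2). $\square$

Suppose for the moment that $\hat\theta$ is square integrable. Jensen's inequality then gives
$$\mathbb E\,R_\alpha\big(P\hat\theta(\alpha)\big)\le t\Omega.\tag{3}$$
So $P\hat\theta$ is nearly optimal, and its expansion decays geometrically however rough $\hat\theta$ is.

Two obstacles remain. The estimates may have heavy tails, and an arbitrarily steep loss may punish even a tiny truncation error.

### 2.4 Training from Refits

We deal with both obstacles in a general setting, which Section 4 will reuse. Let $\omega$ have law $\pi$. Let $L_\omega:\mathbb R^p\to[0,\infty)$ be convex and jointly measurable, with a measurable minimizer $\hat\theta_\omega$. Define $R_\omega$ and $\Omega=\mathbb ER_\omega(\hat\theta_{\omega''})\in(0,\infty)$ as before.

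Let $(\omega,\omega')$ have both marginals equal to $\pi$, and write $Pf(\omega)=\mathbb E[f(\omega')\mid\omega]$. Suppose that there are orthonormal functions $\varphi_1,\dots,\varphi_D$ and numbers $\lambda_j\in[0,1]$ such that, for all $f\in L^2(\pi)$,
$$\mathbb E\,R_\omega(\hat\theta_{\omega'})\le t\Omega,\qquad \Big\|Pf-\sum_{j=1}^D\lambda_j\langle f,\varphi_j\rangle\varphi_j\Big\|_2\le\tau\|f\|_2.\tag{4}$$

**Algorithm 1** (with parameters $N_0,N_1,\eta$).

1. Compute independent pilot refits $\theta_1,\dots,\theta_{N_0}$. Choose among them an affine basis $v_0,\dots,v_r$ of their affine hull, in which every pilot has barycentric coordinates in $[-2,2]$. Let $V$ be the matrix with columns $v_i$, and let $\bar v$ be their average.
2. Let $K=\{\sum_ib_iv_i:\sum_ib_i=1,\ |b_i|\le2\}$. Define $\tilde\theta_\omega=\hat\theta_\omega$ if $\hat\theta_\omega\in K$, and $\tilde\theta_\omega=\theta_1$ otherwise. Write $\tilde\theta_\omega=\bar v+VB(\omega)$, where the entries of $B(\omega)$ sum to zero.
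3. Refit at independent $\omega_1,\dots,\omega_{N_1}$, and set $\hat c_j=N_1^{-1}\sum_l\varphi_j(\omega_l)B(\omega_l)$.
4. Return $\hat G(\omega)=\bar v+(1-\eta)V\sum_j\lambda_j\hat c_j\varphi_j(\omega)$.

The basis in step 1 exists: by Cramer's rule, a simplex of largest volume gives coordinates in $[-1,1]$. Allowing the bound 2 makes it computable in polynomial time (Awerbuch and Kleinberg, 2008).

**Proposition 2.3.** *Let $\varepsilon,\delta\in(0,1/2]$. Suppose that (4) holds with $t=\varepsilon\delta/18$ and $\tau=(\varepsilon\delta/p)^{C_0}$, for a large absolute constant $C_0$. With suitable parameters, Algorithm 1 uses at most $3D/\tau^2$ refits and satisfies*
$$\mathbb P\{R_\omega(\hat G(\omega))>\varepsilon\Omega\}\le\delta.$$

*Proof.* Put $\gamma=\varepsilon\delta^2/216$. Take $N_0=\lceil C(p/\gamma)^2\rceil$, with $C$ so large that
$$N_0^{p+1}e^{-\gamma(N_0-p-1)}\le\gamma.$$
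Set $\eta=\varepsilon\delta/(18N_0)$ and $N_1=\lceil D/\tau^2\rceil$. For large $C_0$ we have $N_0\le\tau^{-2}$ and $72(p+1)^3\tau^2/\eta^2\le\delta/3$. Take $(\omega,\omega')$ independent of the training sample.

*Few estimates fall outside $K$.* There are at most $N_0^{p+1}$ possible index sets for the basis. Fix one and condition on its points. If they define a set $K$ with $\pi\{\hat\theta_\omega\notin K\}>\gamma$, then all the other pilots lie in $K$ with probability at most $e^{-\gamma(N_0-p-1)}$. A union bound gives
$$\mathbb P\{\hat\theta_{\omega'}\notin K\}\le2\gamma.\tag{5}$$

*The polynomial is close to $PB$.* Let $e=\sum_j\lambda_j\hat c_j\varphi_j-PB$. Its entries sum to zero. Given the pilots, $\hat c_j$ is unbiased for $\mathbb E[\varphi_jB]$, and $|B|^2\le9(p+1)$. Orthonormality and (4) give
$$\mathbb E|e(\omega)|^2\le9(p+1)(\tau^2+D/N_1)\le18(p+1)\tau^2.$$
Therefore
$$\mathbb P\Big\{|e(\omega)|>\frac{\eta}{2(p+1)}\Big\}\le\frac\delta3.\tag{6}$$

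*The simplex absorbs the error.* We have the identity
$$\hat G(\omega)=(1-\eta)\,P\tilde\theta(\omega)+\eta\Big(\bar v+\frac{1-\eta}{\eta}Ve(\omega)\Big).$$
If $|e(\omega)|\le\eta/(p+1)$, the point in parentheses is a convex combination of $v_0,\dots,v_r$. The function $R_\omega$ is convex and nonnegative, so in that case Jensen's inequality gives
$$R_\omega(\hat G(\omega))\le\mathbb E[R_\omega(\hat\theta_{\omega'})\mid\omega]+Q\,R_\omega(\theta_1)+\eta\sum_{l=1}^{N_0}R_\omega(\theta_l),\tag{7}$$
where $Q=\mathbb P\{\hat\theta_{\omega'}\notin K\mid\omega,\text{pilots}\}$.

Each $R_\omega(\theta_l)$ has mean $\Omega$. By (4), (5) and Markov's inequality, each of the following events has probability at most $\delta/6$:
$$\mathbb E[R_\omega(\hat\theta_{\omega'})\mid\omega]>\frac{\varepsilon\Omega}3,\qquad Q>\frac{\varepsilon\delta}{18},\qquad R_\omega(\theta_1)>\frac{6\Omega}\delta,\qquad \eta\sum_lR_\omega(\theta_l)>\frac{\varepsilon\Omega}3.$$
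Outside these events and the event in (6), the right side of (7) is at most $\varepsilon\Omega$. $\square$

*Proof of the upper bounds in Theorem 2.1.* Take $\delta=0.04$. By Lemma 2.2, condition (4) holds for the functions $\varphi_\nu$ with $|\nu|\le k$, as soon as $k\ge t^{-1}\log(1/\tau)$. Proposition 2.3 gives the bound on $N$ in (a). Fixing a favorable training sample gives a deterministic generator.

Under the conditions of (b), $\log(p/\varepsilon)\le2\log p$ and $2S/\kappa\ge2$. We may therefore take $k=\lceil C\kappa\rceil\ge\kappa$. Then $\binom{S+k}{k}\le(2eS/\kappa)^k$, and the bound in (a) is at most $(2S/\kappa)^{C\kappa}$. Appendix A converts the polynomial into a ReLU network within the same bound. $\square$

### 2.5 Training by a Single Optimization

The GBS is trained on (1) directly. Let $\varphi(\alpha)$ be the vector of the $D=\binom{S+k}{k}$ basis functions of degree at most $k$, and consider generators $G_A(\alpha)=A\varphi(\alpha)$. Starting from $A_1=0$, draw a fresh $\alpha$ at each step and update
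$$A_{j+1}=A_j-h\,g_j\,\varphi(\alpha)^{\mathrm T},\qquad g_j\in\partial L_\alpha(A_j\varphi(\alpha)).$$
Each step uses one pass. This is the type of algorithm studied by Dong et al. (2025). Inequality (3) supplies the missing bound on its approximation error.

**Theorem 2.4.** *Consider a convex problem in which every $L_s$ is $M$-Lipschitz and $\mathbb E|\hat\theta_\alpha|^2\le r_0^2$. Let $\chi\ge\max(1,Mr_0S/\Omega)$ and $0<\varepsilon\le1$. Take*
$$k=\Big\lceil\frac3\varepsilon\log\frac{6\chi}\varepsilon\Big\rceil,\qquad J=\Big\lceil D\Big(\frac{18\chi k}\varepsilon\Big)^2\Big\rceil,\qquad h=\frac{r_0}{6MSk\sqrt{DJ}}.$$
*Then the average $\bar A$ of $A_1,\dots,A_J$ satisfies $\mathbb E\,R_\alpha(G_{\bar A}(\alpha))\le\varepsilon\Omega$.*

*Proof.* The function $F(A)=\mathbb ER_\alpha(A\varphi(\alpha))$ is convex. Take $t=\varepsilon/3$, and let $A^*$ contain the coefficients of $P\hat\theta$ up to degree $k$. Then $\|A^*\|_F\le r_0$ and $\|G_{A^*}-P\hat\theta\|_2\le r_0(1-t)^k$. Since $\mathbb E|\alpha|_1^2\le4S^2$, inequality (3) and Cauchy–Schwarz give
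$$F(A^*)\le t\Omega+2MSr_0(1-t)^k\le2\varepsilon\Omega/3.$$

The recurrence $x\Lambda_j=-(j+1)\Lambda_{j+1}+(2j+1)\Lambda_j-j\Lambda_{j-1}$ gives $\|\alpha_s\varphi_\nu\|_2\le4\nu_s+2$. Summing over $s$, the $L^2$ norm of $|\alpha|_1\varphi_\nu$ is at most $4k+2S\le6Sk$. The stochastic subgradients therefore have second moment at most $(6MSk)^2D$.

Expand $\|A_{j+1}-A^*\|_F^2$, use convexity, and sum over $j$. This yields
$$\mathbb EF(\bar A)-F(A^*)\le\frac{r_0^2+h^2J(6MSk)^2D}{2hJ}=6Mr_0Sk\sqrt{D/J}\le\varepsilon\Omega/3.\qquad\square$$

By Markov's inequality, running this algorithm with $\varepsilon/20$ gives an $\varepsilon$-accurate generator. When $\chi$ is at most a fixed power of $p$, the number of passes meets the upper bound of Theorem 2.1(b), with $C$ depending on that power.

## 3 Problems That Require Quasi-Polynomial Cost

**Theorem 3.1.** *Let $\varepsilon\le\varepsilon_0$ and $\kappa\le m$, and put $H=(2m/\kappa)^{\kappa/400}$. Consider either of two classes:*

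- *convex problems with $(p+1)$-Lipschitz losses, $|\hat\theta_\alpha|\le4$ and $\Omega\ge1$;*
- *LAD regressions with $p$ coefficients, $S$ subgroups and unrestricted sample size.*

*(a) Every training procedure with at most $H^{1/2}$ queries has success probability below $1/3$ on some problem in the class.*

*(b) On some problem in the class, every ReLU network with at most $H^{1/5}$ hidden units, and every polynomial of degree at most $c\kappa$, has success probability below $1/3$.*

This implies the lower bounds in Theorem 2.1. In the first class one can take $\chi=4(p+1)S$, so the exponent in Theorem 2.4 is also optimal in the ranges stated after Theorem 2.1.

The proof attaches a random tensor code to each direction in weight space. Any nearly optimal estimate must be slightly correlated with the code of its own direction. A small family of generators cannot achieve this for most codes.

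### 3.1 The Construction

Taking $\varepsilon_0$ small makes $\kappa$, $m$ and $p$ as large as we need. It also ensures that $H\ge2^{\kappa/400}\ge p^{100}$. Put $d=\lfloor m/2\rfloor$ and $q=p-d$, and let $k$ be the largest even integer not exceeding $\kappa/100$. Then $d\ge m/3$, $q\ge p/2$ and $k\ge\kappa/200$, so
$$(1-2\varepsilon)^k\ge e^{-4\varepsilon k}\ge p^{-1/25},\qquad (12k/d)^{k/2}\le1/H.\tag{8}$$

Subgroups with $s>2d$ receive zero loss. Their weights are only extra randomness for a generator. We treat them as part of the random seed in (a), and we fix them at a favorable value in (b). We may thus assume that $S=2d$.

Define $\Delta_j=\alpha_{2j-1}-\alpha_{2j}$ for $j\le d$, and $u=\Delta/|\Delta|$. The $\Delta_j$ are independent Laplace variables with second moment 2 and fourth moment 24. By the law of large numbers, the event
$$E=\Big\{|\Delta|^2\ge d,\ \sum_ju_j^4\le12/d\Big\}$$
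has probability at least 0.99.

Let $\mathcal U$ be the set of points of $p^{-2}\mathbb Z^d$ in the unit ball. Let $\Gamma$ be a $q\times d^k$ matrix of independent standard Gaussian variables, and put
$$f(x)=q^{-1/2}\,\Gamma x^{\otimes k}.$$
Let $z(x)$ be $f(x)$ rounded to $p^{-2}\mathbb Z^q$, so that $|z(x)-f(x)|\le p^{-3/2}$. Define the polytope
$$T=\operatorname{conv}\{(x,z(x)):x\in\mathcal U\}\subset\mathbb R^p.$$

Call $\Gamma$ *good* if $|f(x)|\le2$ for all $x\in\mathcal U$ and if, with probability at least 0.99 over $\alpha$,
$$|f(u)|\le2,\qquad\max_{x\in\mathcal U}\big|\langle f(u),f(x)\rangle-\langle u,x\rangle^k\big|\le p^{-1/5}.\tag{9}$$
For fixed $x,x'$ in the unit ball, $\langle f(x),f(x')\rangle$ has mean $\langle x,x'\rangle^k$. It is an average of $q$ independent products of two Gaussian variables with variances at most one. By Bernstein's inequality, it deviates from its mean by more than $p^{-1/5}$ with probability at most $2e^{-cp^{3/5}}$. Since $\log|\mathcal U|\le\sqrt p\log(3p^2)$, a union bound and Markov's inequality show that $\Gamma$ is good with probability at least 0.99. For good $\Gamma$, we have $|z(x)|\le3$ on $\mathcal U$.

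Write $\theta=(x,z)\in\mathbb R^d\times\mathbb R^q$, and set
$$L_{2j-1}(\theta)=|x_j-1|+\Phi(\theta),\qquad L_{2j}(\theta)=|x_j+1|+\Phi(\theta).$$
Here $\Phi\ge0$ is convex, equals a constant $\Phi_0$ on $T$, and satisfies
$$\Phi(\theta)\ge\Phi_0+p\operatorname{dist}(\theta,T).\tag{10}$$
For the first class we take $\Phi=p\operatorname{dist}(\cdot,T)$. For the second, Appendix B gives such a $\Phi$ that is a sum of absolute residuals.

Let $\theta^\circ=(x^\circ,z^\circ)$ be the projection of $\theta$ onto $T$. On $T$, the weighted loss is a constant minus $\langle\Delta,x\rangle$. Its part that does not involve $\Phi$ is $|\alpha|_1$-Lipschitz. Hence
$$R_\alpha(\theta)\ge(p-1)|\alpha|_1|\theta-\theta^\circ|+\Big(\max_{x\in\mathcal U}\langle\Delta,x\rangle-\langle\Delta,x^\circ\rangle\Big),\tag{11}$$
and both terms are nonnegative. The point $(x,z(x))$ that maximizes $\langle\Delta,x\rangle$ is a minimizer, and it is almost surely the only one.

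Rounding $u$ toward zero shows that the maximum in (11) lies between $(1-p^{-2}\sqrt d)|\Delta|$ and $|\Delta|$. Since $\mathbb E\Delta=0$, the optimism is the mean of this maximum. Thus $1\le\Omega\le\sqrt{2d}$.

### 3.2 Correlation with the Code

For a function $\zeta$ of $\alpha$ with values in the ball of radius 3 in $\mathbb R^q$, put
$$\Psi(\Gamma,\zeta)=\mathbb E_\alpha\big[1_E\,|\langle f(u),\zeta(\alpha)\rangle|\big],\qquad\sigma=p^{-1/10}.$$
Given a generator $G$, clip its last $q$ coordinates to $[-3,3]$ and project the result onto that ball. Call the resulting function $\zeta_G$.

**Lemma 3.2.** *Suppose that $\Gamma$ is good and that a deterministic generator $G$ has success probability at least $1/4$. If $\mathbb P\{|\zeta-\zeta_G|>1/p\}\le0.01$, then $\Psi(\Gamma,\zeta)\ge\sigma/5$.*

*Proof.* With probability at least 0.22, four events occur together: success, $E$, (9), and $|\zeta-\zeta_G|\le1/p$. On their intersection, $\theta=G(\alpha)$ satisfies
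$$R_\alpha(\theta)\le\varepsilon\sqrt{2d}\le\sqrt2\,\varepsilon|\Delta|.$$
We have $|\alpha|_1\ge|\Delta|$. Also $p^{-2}\sqrt d\le\varepsilon/2$, because $\kappa\le\sqrt p$. So (11) gives
$$|\theta-\theta^\circ|\le1/p,\qquad\langle u,x^\circ\rangle\ge1-2\varepsilon.$$
Clipping and projection are contractions that fix $z^\circ$, so $|\zeta-z^\circ|\le2/p$.

Write $\theta^\circ=\sum_x\beta_x\,(x,z(x))$ as a convex combination. Since $k$ is even, Jensen's inequality and (8) give
$$\sum_x\beta_x\langle u,x\rangle^k\ge\langle u,x^\circ\rangle^k\ge p^{-1/25}.$$
By (9),
$$\langle f(u),\zeta\rangle\ge p^{-1/25}-p^{-1/5}-2p^{-3/2}-4/p\ge\sigma.$$
This holds with probability at least 0.22, which proves the lemma. $\square$

**Lemma 3.3.** *For every fixed $\zeta$, we have $\mathbb P_\Gamma\{\Psi(\Gamma,\zeta)\ge\sigma/5\}\le e^{-H}$.*

*Proof.* For fixed $\alpha$, the variable $\langle f(u),\zeta\rangle$ is centered Gaussian with variance at most $9/q$. Thus $\mathbb E_\Gamma\Psi\le3/\sqrt q\le\sigma/10$.

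The function $\Psi(\cdot,\zeta)$ is a seminorm. Let $s(\alpha)$ be the sign of $\langle f(u),\zeta\rangle$. Then
$$\Psi=q^{-1/2}\langle\Gamma,Y\rangle,\qquad Y=\mathbb E_\alpha\big[1_E\,s\,\zeta\,(u^{\otimes k})^{\mathrm T}\big].$$
Let $(u'',E'')$ be an independent copy of $(u,E)$. Given the absolute values of the coordinates, their signs are independent and uniform. The events $E,E''$ depend only on the absolute values. Since $k$ is even, Khintchine's inequality gives
$$\|Y\|_F^2\le9\,\mathbb E\big[1_E1_{E''}\langle u,u''\rangle^k\big]\le9k^{k/2}\,\mathbb E\Big[1_E1_{E''}\Big(\sum_ju_j^2u_j''^2\Big)^{k/2}\Big].$$
On $E\cap E''$, the inner sum is at most $12/d$ by Cauchy–Schwarz. Hence (8) gives $\|Y\|_F^2\le9/H$.

It follows that $\Psi$ is $3(qH)^{-1/2}$-Lipschitz in $\Gamma$. An $\ell$-Lipschitz function of independent standard Gaussian variables exceeds its mean by $a$ with probability at most $e^{-a^2/(2\ell^2)}$ (Boucheron et al., 2013). The probability in question is therefore at most $\exp(-\sigma^2qH/1800)\le e^{-H}$. $\square$

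### 3.3 Proof of Theorem 3.1

Call a family of functions $\zeta$ *small* if it does not depend on $\Gamma$ and has at most $e^{H/2}$ members. By Lemma 3.3, with probability at least $1-e^{-H/2}$, all members of a given small family have $\Psi<\sigma/5$.

*Part (a).* For good $\Gamma$, the answer to a query is determined by the query and a string of $p^5$ bits:

- A refit returns one of the points $(x,z(x))$. These lie in the grid $p^{-2}\mathbb Z^p\cap[-3,3]^p$.
- When $\Phi=p\operatorname{dist}(\cdot,T)$, a pass is determined by $\theta^\circ$. By Carathéodory's theorem, $\theta^\circ$ is also the projection of $\theta$ onto the convex hull of at most $p+1$ of these grid points.
- For the LAD version, the bound for a pass is proved in Appendix B.

Fix the random seed of the procedure. It can then output at most $2^{p^5\sqrt H}\le e^{H/2}$ generators, so the corresponding functions $\zeta_G$ form a small family. By Lemma 3.2, the event that $\Gamma$ is good and the output has success probability at least $1/4$ has probability at most $e^{-H/2}$. Average over the seed and over good $\Gamma$. For some good $\Gamma$, the success probability is at most $(1/4+e^{-H/2})/0.99<1/3$.

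*Part (b).* We use two published bounds.

- A class with $w$ real parameters, computed by $w'$ arithmetic operations and comparisons, has pseudo-dimension at most $Cww'$ (Goldberg and Jerrum, 1995).
- A $[0,1]$-valued class of pseudo-dimension $v$ has an $L^1$ cover of radius $\xi$ with at most $e(v+1)(2e/\xi)^v$ members, under any probability measure (Haussler, 1995).

Every network with at most $H^{1/5}$ hidden units embeds in a single architecture, in which each unit sees the inputs and all earlier units. For one output coordinate, $w,w'\le CH^{2/5}$. Hence $v\le CH^{4/5}$.

Polynomials of degree at most $c\kappa$ in at most $m$ variables form a vector space of dimension at most $(2em/(c\kappa))^{c\kappa}$. For small $c$ this is at most $H^{4/5}$, so the same bound on $v$ applies.

Clipping does not increase pseudo-dimension. Cover each of the last $q$ clipped coordinates at radius $p^{-3}$, take products, and project onto the ball. The logarithm of the number of resulting functions is at most $CpH^{4/5}\log p\le H/2$, so they form a small family.

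For every generator $G$ under consideration, some member $\zeta$ has $\mathbb E|\zeta-\zeta_G|\le p^{-2}$. By Markov's inequality, $\mathbb P\{|\zeta-\zeta_G|>1/p\}\le0.01$. Choose a good $\Gamma$ for which all members have $\Psi<\sigma/5$. By Lemma 3.2, no such generator has success probability $1/4$ or more. $\square$

## 4 Some Extensions

In Sections 4.1 and 4.2, the losses are nonnegative and convex, measurable minimizers exist, and $0<\Omega<\infty$. We take $0<\varepsilon\le1/2$ and $k=\lceil C\varepsilon^{-1}\log(p/\varepsilon)\rceil$.

### 4.1 Resampling, Data Splits and Parametric Bootstrap

**Corollary 4.1.** *Let $\omega_1,\dots,\omega_n$ be independent, each with at most $b$ values, and let $L_\omega(\theta)=\sum_il_i(\theta;\omega_i)$. Then $(p/\varepsilon)^C(nb)^k$ refits give an $\varepsilon$-accurate generator. It is a sum of functions that each depend on at most $k$ of the $\omega_i$.*

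*Proof.* Form $\omega'$ by redrawing each coordinate independently with probability $t$. For every $\theta$,
$$\mathbb E[L_\omega(\theta)\mid\omega']=(1-t)L_{\omega'}(\theta)+t\,\mathbb EL_\omega(\theta).$$
The first part of (4) follows as in Lemma 2.2. The operator $P$ multiplies the Hoeffding components of order $j$ by $(1-t)^j$. Those of order at most $k$ span a space of dimension at most $(nb)^k$. Apply Proposition 2.3. $\square$

Efron's bootstrap is the case in which $\omega_i$ is the index of the $i$th resampled observation. Independent assignments to training and test sets have $b=2$. So does the parametric bootstrap for penalized logistic regression, where $\omega_i$ is the simulated response.

### 4.2 Permutation Null Distributions

**Corollary 4.2.** *Let $\omega$ be a uniform permutation of $\{1,\dots,n\}$, and let $L_\omega(\theta)=\sum_il(\theta;x_i,y_{\omega(i)})$. Then $(p/\varepsilon)^Cn^{2k}$ refits give an $\varepsilon$-accurate generator.*

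*Proof.* Form $\omega'$ by a Poisson$(tn/2)$ number of swaps, each exchanging two independently chosen uniform positions. The pair $(\omega,\omega')$ is exchangeable. One swap multiplies $L_\omega-\mathbb EL_\omega$ by $1-2/n$ in conditional expectation. Hence $\mathbb ER_\omega(\hat\theta_{\omega'})=(1-e^{-t})\Omega\le t\Omega$.

By Diaconis and Shahshahani (1981), the eigenvalues of one swap are indexed by the partitions of $n$. Partitions with largest part $n-j$ give eigenvalues at most $1-j/n$, with total multiplicity at most $\binom nj^2j!$. The corresponding eigenvalues of $P$ lie in $[0,e^{-tj/2}]$. Keeping those with $j\le k$ gives (4) with $D\le3n^{2k}$. Apply Proposition 2.3. $\square$

### 4.3 Nonconvex Losses

**Proposition 4.3.** *Let $S=2d$ be large, $p=d+1$ and $\varepsilon=1/4$. For Lipschitz losses that need not be convex, an $\varepsilon$-accurate generator can require $e^{cS}$ queries.*

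*Proof.* Use the losses of Section 3.1 with the finite set
$$T=\{(x,b(x)):x\in\{\pm1\}^d\}$$
and $\Phi=3\operatorname{dist}(\cdot,T)$. The labels $b(x)$ are independent and uniform on $\{1,\dots,100\}$. Then $\Omega=\mathbb E|\Delta|_1=d$. If $\theta^\circ$ is a nearest point of $T$, then
$$R_\alpha(\theta)\ge2|\alpha|_1|\theta-\theta^\circ|+|\Delta|_1-\langle\Delta,x^\circ\rangle.$$
The event $|\Delta|_1\ge3d/4$ has probability at least 0.99. On it, success implies that $G(\alpha)$ is within $1/6$ of a point $(x,b(x))$ with $\langle\Delta,x\rangle\ge d/2$.

Fix $G$. Let $a(x,j)$ be the probability that $G(\alpha)$ rounds to the integer point $(x,j)$ and that $\langle\Delta,x\rangle\ge d/2$. These numbers sum to at most one. By Bernstein's inequality, $\sum_ja(x,j)\le e^{-cd}$ for each $x$.

The success probability is at most $0.01+\sum_xa(x,b(x))$, and the sum has mean at most 0.01 over the labels. By Hoeffding's inequality, the success probability reaches $1/4$ for at most a fraction $\exp(-e^{cd}/10)$ of the labelings.

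Each answer is determined by the query and one point of $T$, hence by $d+7$ bits. For a pass, the gradient is computed from a nearest point. The counting argument of Theorem 3.1(a) completes the proof. $\square$

## 5 Discussion

Convexity alone lets one trained map replace refitting for most weight vectors, at a cost that is quasi-polynomial for fixed accuracy. The lower bound shows that this cost belongs to the problem, whatever the optimizer or the ReLU architecture. Any polynomial guarantee for the GBS must therefore use further structure, such as approximate linearity of the estimator in the weights.

The results have limits. Our constants are large, so the bounds describe growth rates and do not predict running times at $S=100$. Small excess loss controls the estimate only in directions where the loss has curvature, and we make no claim about coverage. The lower bound concerns learning the map from weights to estimates; a single confidence interval can be far cheaper. The LAD examples have sample size exponential in a power of $p$. Finally, the optimal cost remains open when $S$ grows faster than every power of $p$.

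## Appendix A: Conversion to a ReLU Network

In Algorithm 1, use the exact coefficients $c_j=\mathbb E[\varphi_jB]$. The proof of Proposition 2.3 still applies. Fix pilots for which, with probability at least 0.96, none of the five exceptional events in that proof occurs.

Each $c_j$ has entries summing to zero and norm at most $3\sqrt{p+1}$. Replace each $\varphi_j$ by an approximation with error at most
$$\xi=\frac{\eta}{6D(p+1)^{3/2}}$$
on the box $[0,\log(100S)]^S$, which has probability at least 0.99. The entries of $e$ still sum to zero, and on the box $e$ changes by at most $\eta/(2(p+1))$. So (7) remains valid outside the exceptional events, and the success probability is at least 0.95.

The roots of $\Lambda_j$ are real and lie in $[0,4j+2]$, and its leading coefficient has absolute value at most one. On the box, each feature is therefore a bounded constant times a product of at most $k$ affine factors, each bounded by $M_0=\log(100S)+4k+2$.

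Multiplication on $[-a,a]^2$, for $a\ge2$, can be approximated to error $\xi'<1$ with $O(\log(a/\xi'))$ ReLU units (Yarotsky, 2017). Apply this successively with $a=2M_0^k$ and $\xi'=\xi/(kM_0^k)$. The whole network has $O\big(Dk\{k\log M_0+\log(k/\xi)\}\big)$ units. Under the conditions of Theorem 2.1(b), this is at most $(2S/\kappa)^{C\kappa}$.

## Appendix B: The LAD Version of the Construction

Let $\Gamma$ be good. Let $\mathcal V$ consist of the vectors $p^2v_0$ with $v_0\in\mathbb Z^p$ and $|v_0|_\infty\le2^{p^2}$. For $v\in\mathcal V$, the numbers $a_v=\min_{y\in T}\langle v,y\rangle$ and $b_v=\max_{y\in T}\langle v,y\rangle$ are integers. Define
$$\Phi(\theta)=\sum_{v\in\mathcal V}\big(|\langle v,\theta\rangle-a_v|+|\langle v,\theta\rangle-b_v|\big)=\Phi_0+2\sum_{v\in\mathcal V}\operatorname{dist}\big(\langle v,\theta\rangle,[a_v,b_v]\big).$$
Every $L_s$ is then an LAD loss, and $\Phi=\Phi_0$ on $T$.

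To prove (10), note that the $\ell_\infty$ distance from $\theta$ to $T$ is the value of the linear program
$$\max\big\{\langle v,\theta\rangle-b:\ |v|_1\le1,\ \langle v,y\rangle\le b\text{ for every vertex }y\text{ of }T\big\}.$$
Its constraints can be written with integer coefficients of size at most $3p^2$. Its feasible set contains no line, so the maximum is attained at a vertex. By Cramer's rule, at this vertex $v$ is an integer vector $v_0$ divided by a positive integer, where
$$|v_0|_\infty\le(p+1)!\,(3p^2)^{p+1}\le2^{p^2}.$$
The term of $\Phi-\Phi_0$ indexed by $p^2v_0$ is thus at least $2p^2$ times the $\ell_\infty$ distance. This proves (10).

A pass returns the affine function obtained by fixing the signs of all residuals at the query point. For $\Phi$, this function has $p+1$ integer coefficients. Since $|\mathcal V|\le2^{p^3+2p}$, each coefficient has size at most $2^{2p^3}$. The answer is therefore determined by the query and $p^5$ bits.
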